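\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Mid}{\mathbb{M}}
\newcommand{\eps}{\epsilon^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cinv}{\overline{(A^\top)^\dagger}}
\newcommand{\cgrad}{\overline{\nabla_X f}(\Y)}

\title{Floating point error analysis of simplex derivatives\\ below the rounding level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
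\maketitle

\begin{abstract}
Simplex derivatives are the standard gradient approximations of derivative-free optimization. Chen, Hare, and Wiebe bounded their floating point error by a multiple of $\kappa\eps/\Delta$, where $\eps$ is the machine precision and $\kappa$ and $\Delta$ are the condition number and approximate diameter of the sample set. This gives an accuracy of order $(\eps)^{1/2}$ for the simplex gradient and $(\eps)^{2/3}$ for the centred simplex gradient. In this paper, we first strengthen that bound in its own error model, by removing the factor $\kappa$ from the term in $1/\Delta$ and admitting overdetermined sample sets. We then improve its order for correctly rounded functions. Using logarithmically many extra evaluations, all at floating point arguments and in the same precision, we replace $\eps/\Delta$ by $\eps+(\eps)^{2-2/(n+2)}/\Delta$ for all but a prescribed fraction of gradients in $\R^n$. The simplex gradient then has accuracy of order $(\eps)^{(n+1)/(n+2)}$, and for $n\ge2$ the centred simplex gradient has accuracy of order $\eps$. Finally, for functions with Lipschitz gradient, we prove lower bounds which show that our accuracy has the optimal order at every value of the gradient.
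\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free optimization (DFO) deals with objective functions that can be evaluated but not differentiated by the user \cite{AH,CSV}. Many DFO methods compensate by building a gradient approximation from function values on a sample set $\Y=\{y_0,\ldots,y_q\}$.

The usual approximations are the \emph{generalized simplex gradient} (GSG) \cite{CSV,Regis}, the \emph{generalized centred simplex gradient} (GCSG) \cite{HJP}, and the \emph{generalized adapted centred simplex gradient} (GACSG) \cite{CHW}. Each is a \emph{simplex derivative} $\nabla_Xf(\Y)=(A^\top)^\dagger B\fv(\Y)$, where $\fv(\Y)$ lists the function values and the matrices $A$ and $B$ depend only on $\Y$. In exact arithmetic, the GSG has error $\mathcal O(\Delta)$ and the GCSG has error $\mathcal O(\Delta^2)$, where $\Delta$ is the approximate diameter of $\Y$.

Chen, Hare, and Wiebe \cite{CHW} gave a common floating point analysis of all such formulae. Suppose that $A$ has full column rank, that its pseudo-inverse is computed by a stable algorithm with constant $C$, and that the function values have relative errors of at most the machine precision $\eps$. Put
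\begin{equation}\label{eq:t}
t=C\kappa(A)\eps,\qquad \Lambda=\frac{1}{(1-C\eps)(1-t)},\qquad f_M=\max_i|f(y_i)|.
\end{equation}
Their main theorem \cite[Subsection 3.3]{CHW} states that, if $t<1$, then the computed simplex derivative satisfies
\begin{equation}\label{eq:CHW}
\left\|\nabla_Xf(\Y)-\cgrad\right\|\le\sqrt{q+1}\,f_M\|A^\dagger\|\|B\|\left(\frac{\sqrt2\,t}{1-t}+(C+1)\Lambda\eps\right).
\end{equation}
Since $\|A^\dagger\|$ scales as $1/\Delta$, the best guaranteed accuracy has order $(\eps)^{1/2}$ for the GSG and $(\eps)^{2/3}$ for the GCSG. The literature on bounded noise leads to the same orders; see \cite{BCCS,SXXN}, the later interpolation bounds of Marchetti and Bonvin \cite{MB}, and the recent review \cite{BCS}.

These analyses treat the errors in the function values as arbitrary. Rounding errors, however, carry information. For example, suppose that $f(x)=a+0.38x$ accepts only integers and that its values are rounded to the nearest integer. For $a=0.2$, four evaluations confine $a$ to an interval 25 times shorter than the rounding step.
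\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$x$ & $0$ & $1$ & $6$ & $14$\\ \hline
rounded value & $0$ & $1$ & $2$ & $6$\\ \hline
remaining range of $a$ & $[-0.5,0.5]$ & $[0.12,0.5]$ & $[0.12,0.22]$ & $[0.18,0.22]$\\ \hline
\end{tabular}
\end{center}
The arguments were chosen so that $f(x)$ is close to a half-integer. The difficulty in DFO is that finding such arguments requires the slope, which is the unknown. Moreover, $f$ is not affine, and bisection on the argument stops at the spacing of the floating point numbers.

In this paper, we overcome this difficulty by refining values and slope together. Our main result, Theorem~\ref{thm:main}, implies \eqref{eq:CHW} under the hypotheses of \cite{CHW}, extends it to overdetermined sample sets, and for the three derivatives above removes the factor $\kappa(A)$ from the term in $1/\Delta$. If the function values are correctly rounded, then it improves the order of \eqref{eq:CHW}, at the price of a factor $\mathcal O(\log(1/\eps))$ in the number of evaluations in fixed dimension. The resulting accuracies are as follows. The last two rows hold with any prescribed probability less than one.
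\begin{center}
\begin{tabular}{lcc}\hline
 & GSG, $f\in\mathcal C^{1+}$ & GCSG, $f\in\mathcal C^{2+}$\\ \hline
From \eqref{eq:CHW} & $(\eps)^{1/2}$ & $(\eps)^{2/3}$\\
Any point with nonsingular Hessian, random $\Delta$ & -- & $(\eps)^{4/5}$\\
Random gradient & $(\eps)^{(n+1)/(n+2)}$ & $\eps$ \ (for $n\ge2$)\\ \hline
\end{tabular}
\end{center}
The underlying bound is deterministic and holds for every gradient. For $f\in\mathcal C^{1+}$, we also determine the best accuracy that any procedure can reach at each gradient, up to a factor polynomial in $n$.

Several ideas used here have precedents. Our treatment of the pseudo-inverse is Wedin's perturbation argument \cite{Wedin}. In digital geometry, it is known that a digitized line determines its position to less than a pixel \cite{DS}. Tangent estimators with average error $\mathcal O(h^{2/3})$ on smooth convex planar curves, digitized with step $h$, are reported in \cite{LV}; this agrees with our GSG exponent for $n=1$. Arguments at which a \emph{known} function is unusually close to a floating point number or to a rounding midpoint are used in the design of elementary function libraries \cite{GB,LMT}. Tao et al.\ \cite{Tao} estimate the direction of a gradient from one-bit comparisons at real arguments, and our lower bound on the number of evaluations is a counting argument like theirs. To our knowledge, Algorithm~\ref{alg}, the resulting rates in $\R^n$, and the matching lower bounds are new.

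We fix our notation below. Section~\ref{sec:sd} recalls the simplex derivatives and their accuracy in exact arithmetic. Section~\ref{sec:fpe} treats the pseudo-inverse, then the function values, and then proves the main theorem. Section~\ref{sec:ex} gives examples. Section~\ref{sec:delta} derives the minimal choice of $\Delta$ and the lower bounds, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, $e_i$ for the coordinate vectors, and $B_r(x)$ for the closed ball of radius $r$ about $x$. The Moore--Penrose pseudo-inverse of $A$ is $A^\dagger$, and $\kappa(A)=\|A^\dagger\|\|A\|$. A matrix has \emph{full rank} if it has full row rank or full column rank. The approximate diameter of $\Y$ is $\Delta=\max_i\|y_i-y_0\|$.

Let $f:\R^n\to\R$. We say that $f\in\mathcal C^{1+}$ on a ball with constant $\nu>0$ if $\nabla f$ is $\nu$-Lipschitz there. For $x,y$ in that ball,
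\begin{equation}\label{eq:taylor}
\left|f(x)-f(y)-\nabla f(y)^\top(x-y)\right|\le\frac\nu2\|x-y\|^2.
\end{equation}
Likewise, $f\in\mathcal C^{2+}$ with constant $\nu_2$ means that $\nabla^2f$ is $\nu_2$-Lipschitz.

\section{Simplex derivatives}\label{sec:sd}

We work with the general form introduced in \cite{CHW}.

\begin{definition}[Simplex derivative]
Let $\Y=\{y_0,\ldots,y_q\}\subseteq\R^n$, $A\in\R^{n\times z}$, and $B\in\R^{z\times(q+1)}$. The associated \emph{simplex derivative} is
\[
\nabla_Xf(\Y)=(A^\top)^\dagger B\fv(\Y),\qquad\text{where }\fv(\Y)=[f(y_0)\ \cdots\ f(y_q)]^\top .
\]
\end{definition}

The three standard cases are listed below. Here $i=1,\ldots,p$, $L=[d_1\cdots d_p]$, $k_i=\|\widetilde d_i\|/\|d_i\|$, and $K=\operatorname{diag}(k_1^2,\ldots,k_p^2)$. In each case, $B\one=0$ and $B$ has full row rank.
\begin{center}
\begin{tabular}{cccc}\hline
Type & Sample points & $A$ & $B$\\ \hline
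GSG & $y_0,\ y_0+d_i$ & $L$ & $[-\one\ \ I_p]$\\
GCSG & $y_0,\ y_0+d_i,\ y_0-d_i$ & $2L$ & $[0\ \ I_p\ \ {-I_p}]$\\
GACSG & $y_0,\ y_0+d_i,\ y_0-\widetilde d_i$ & $LK+[\widetilde d_1\cdots\widetilde d_p]$ & $[(\one-K\one)\ \ K\ \ {-I_p}]$\\ \hline
\end{tabular}
\end{center}

\subsection{Error bounds in exact arithmetic}

The following known bounds are collected in \cite[Subsection 2.1]{CHW}; see also \cite{HJP,Regis}.

\begin{theorem}[Approximation error]\label{thm:ae}
Suppose that $A$ has full rank. Let $P$ be the orthogonal projector onto its column space, and let $\widehat L=L/\Delta$. Then
\begin{equation}\label{eq:ae}
\|P\nabla f(y_0)-\nabla_Xf(\Y)\|\le\kappa^{\rm ae}\Delta^s
\end{equation}
holds for the GSG with $s=1$ and $\kappa^{\rm ae}=\nu\sqrt p\,\|\widehat L^\dagger\|/2$ if $f\in\mathcal C^{1+}$ on $B_\Delta(y_0)$. It holds for the GCSG with $s=2$ and $\kappa^{\rm ae}=\nu_2\sqrt p\,\|\widehat L^\dagger\|/6$ if $f\in\mathcal C^{2+}$ on $B_\Delta(y_0)$. For the GACSG with $f\in\mathcal C^{2+}$ and with $k_i$ and $\Delta\|A^\dagger\|$ bounded, the left side is $\mathcal O(\Theta\Delta+\Delta^2)$, where $\Theta$ is the largest angle between $d_i$ and $\widetilde d_i$.
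\end{theorem}

\section{Floating point errors}\label{sec:fpe}

As in \cite{CHW}, we consider the errors in the pseudo-inverse (Subsection~\ref{sub:inv}) and in the function values (Subsection~\ref{sub:f}), and then combine them (Subsection~\ref{sub:both}). Rounding in the matrix-vector products is addressed in Remark~\ref{rem:prod}.

\subsection{Floating point error in the pseudo-inverse}\label{sub:inv}

We use the same notion of stability as \cite{CHW}.

\begin{definition}[Stable pseudo-inverse]
A computed pseudo-inverse $\cinv$ is \emph{mixed forward-backward stable with constant $C$} if $\cinv+F=(A^\top+E)^\dagger$ for some matrices with $\|E\|\le C\eps\|A\|$ and $\|F\|\le C\eps\|\cinv\|$.
\end{definition}

The next lemma bounds the effect of these errors on one given vector. The argument is the classical one of \cite{Wedin}; see also \cite[Chapters 20 and 21]{Higham}.

\begin{lemma}\label{lem:inv}
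Suppose that $A$ has full rank and that $\cinv$ is mixed forward-backward stable with constant $C$. Let $t$ and $\Lambda$ be as in \eqref{eq:t}, and suppose that $t<1$. For $b\in\R^z$, let $x=(A^\top)^\dagger b$ and $r=b-A^\top x$. Then $\|\cinv\|\le\Lambda\|A^\dagger\|$ and
\[
\left\|\cinv b-x\right\|\le\mathcal E(b):=\frac{t}{1-t}\left(\sqrt2\,\|x\|+\frac{\|A^\dagger\|\|r\|}{1-t}\right)+C\eps\Lambda\|A^\dagger\|\|b\|.
\]
\end{lemma}

\begin{proof}
Let $M=A^\top+E$. Its smallest singular value is at least $(1-t)/\|A^\dagger\|$, so
\[
\|M^\dagger\|\le\frac{\|A^\dagger\|}{1-t}\qquad\text{and}\qquad\|M^\dagger\|\|E\|\le\frac t{1-t}.
\]
Since $C\eps\le t<1$ and $(1-C\eps)\|\cinv\|\le\|M^\dagger\|$, we obtain the first claim. Consequently, $\|Fb\|\le C\eps\Lambda\|A^\dagger\|\|b\|$.

It remains to bound $M^\dagger b-x$. From $b=Mx-Ex+r$, we have
\[
M^\dagger b-x=-M^\dagger Ex-(I-M^\dagger M)x+M^\dagger r.
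\]
The first term has norm at most $t\|x\|/(1-t)$. Since $x=AA^\dagger x=(M-E)^\top A^\dagger x$ and $(I-M^\dagger M)M^\top=0$, the second has norm at most $\|E\|\|A^\dagger\|\|x\|\le t\|x\|$. These two terms are orthogonal, so their sum has norm at most $\sqrt2\,t\|x\|/(1-t)$. Finally, $Ar=0$ gives
\[
M^\dagger r=M^\dagger(M^\dagger)^\top M^\top r=M^\dagger(M^\dagger)^\top E^\top r,
\]
whose norm is at most $t\|A^\dagger\|\|r\|/(1-t)^2$.
\end{proof}

\subsection{Floating point error in the function values}\label{sub:f}

Locally, floating point numbers form a grid. Our model records this for both the arguments and the values of $f$.

\begin{definition}[Rounding]\label{def:round}
Let $h,\omega>0$, $\sigma\ge0$, and $G=h\Z^n$. We call $\overline f$ an \emph{$(h,\omega,\sigma)$-rounding} of $f$ on a set $S$ if
\[
\overline f(x)\in\omega\Z\quad\text{and}\quad|\overline f(x)-f(x)|\le\frac\omega2+\sigma\qquad\text{for all }x\in G\cap S.
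\]
The set of \emph{midpoints} is $\Mid=\omega(\Z+\frac12)$.
\end{definition}

Consider binary arithmetic with unit roundoff $\eps$ and no underflow or overflow. Suppose that $\|x\|_\infty\le2^a$ and $2^{b-1}\le|f(x)|\le2^b$ on $S$, for integers $a$ and $b$. Then the correctly rounded function satisfies Definition~\ref{def:round} with
\begin{equation}\label{eq:ieee}
h=2^a\eps,\qquad\omega=2^b\eps,\qquad\sigma=0,
\end{equation}
and all points of $G\cap S$ are representable. This applies near any point where $|f|$ is neither zero nor a power of two, and $\omega/2\le|f|\eps\le\omega$ there. A positive $\sigma$ accounts for errors made before the final rounding. For instance, $\sigma$ is typically much smaller than $\omega$ for a program that works in double precision and reports single precision.

The accuracy that we can reach depends on how evenly the increments of $f$ along the grid are spread modulo $\omega$.

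\begin{definition}[Gap]
For an integer $N\ge0$, let $U_N=h\{-N,\ldots,N\}^n$. The \emph{gap} of $g\in\R^n$ is
\[
\gamma_N(g)=\max_{a\in\R}\ \min_{u\in U_N}\dist\left(a+g^\top u,\ \Mid\right).
\]
\end{definition}

Since $a$ is arbitrary, $\Mid$ may be replaced by $\omega\Z$ here. The gap depends on $g$ only through $hg/\omega$ modulo $\Z^n$. It is nonincreasing in $N$, with $\gamma_0(g)=\omega/2$, and
\begin{equation}\label{eq:lip}
|\gamma_N(g)-\gamma_N(g')|\le Nh\|g-g'\|_1.
\end{equation}

The next lemma estimates the gap. The last step in the proof of (ii), from half of the circle to all of it, is a standard device in the theory of lattice coverings.

\begin{lemma}\label{lem:gap}
Let $N\ge1$ and write $\alpha=hg/\omega$.
\begin{enumerate}
\item[(i)] For every $g$, we have $\gamma_N(g)\ge\omega/(2(2N+1)^n)$.
\item[(ii)] For $\delta>0$, we have $\gamma_N(g)\le2\omega/(\delta(N+1)^n)$ for all $\alpha\in[0,1)^n$ outside a set of measure at most $\delta$.
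\item[(iii)] Every interval $I$ of length $w\ge1/N$ has a subset $Z$ of measure at most $6/N$ such that $\gamma_N(g)\le\frac32\sqrt w\,\omega$ whenever some coordinate of $\alpha$ lies in $I\setminus Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The circle $\R/\omega\Z$ is covered by $(2N+1)^n$ arcs of length $2\gamma_N(g)$.

(ii) Let $\tau=2/(\delta(N+1)^n)$. We may assume that $\tau<1/2$. Define
\[
V_\alpha=\left\{a\in\R/\Z:\ \dist(a+\alpha^\top k,\Z)\le\tau/2\text{ for some }k\in\{0,\ldots,N\}^n\right\}.
\]
Let $(a,\alpha)$ be uniform on $(\R/\Z)^{n+1}$. For integer vectors $k\ne k'$, the pair $(a+\alpha^\top k,\alpha)$ is again uniform, and $\alpha^\top(k'-k)$ is uniform on $\R/\Z$. Hence the variables $a+\alpha^\top k$ are uniform and pairwise independent. The number of $k$ that satisfy the condition defining $V_\alpha$ therefore has mean $2/\delta$ and variance at most $2/\delta$. By Chebyshev's inequality, $a\notin V_\alpha$ with probability at most $\delta/2$. By Markov's inequality, $V_\alpha$ has measure greater than $1/2$ for all $\alpha$ outside a set of measure at most $\delta$.

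For such an $\alpha$ and any $a$, the sets $V_\alpha$ and $V_\alpha-a$ intersect. Thus $a'$ and $a+a'$ both lie in $V_\alpha$ for some $a'$. Subtracting the two conditions gives $\dist(a+\alpha^\top(k-k'),\Z)\le\tau$ with $k-k'\in\{-N,\ldots,N\}^n$. Hence $\gamma_N(g)\le\tau\omega$.

(iii) Distinct fractions with denominators less than $w^{-1/2}$ differ by more than $w$, so at most three of them lie within distance $w$ of $I$. Let $Z$ consist of the points of $I$ within $1/N$ of these fractions. Its measure is at most $6/N$.

Let $\alpha_l\in I\setminus Z$. By Dirichlet's approximation theorem, there is a reduced fraction $c/m$ with $1\le m\le N$ and $|\alpha_l-c/m|\le1/(mN)$. Since $1/N\le w$ and $\alpha_l\notin Z$, we have $m\ge w^{-1/2}$. For $k=0,\ldots,m-1$, the number $k\alpha_l$ is within $1/N$ of $kc/m$, and the latter numbers run through all multiples of $1/m$ modulo $1$. Therefore,
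\[
\frac{\gamma_N(g)}\omega\le\frac1{2m}+\frac1N\le\frac3{2m}\le\frac32\sqrt w.\qedhere
\]
\end{proof}

We now give the refinement procedure. It keeps an estimate $v_i$ at each vertex of a small simplex. Near each vertex, it uses the current simplex gradient to find a grid point where the predicted value is close to a midpoint. The direction in which $f$ is rounded there indicates whether $v_i$ is too low or too high.

\begin{algo}[Refinement of a function value]\label{alg}
The input is a point $y\in\R^n$ and integers $N\ge1$ and $J\ge0$.
\begin{enumerate}
\item Choose $x_0\in G$ with $\|x_0-y\|_\infty\le h/2$. Set $R=8nNh$ and $x_i=x_0+Re_i$ for $i=1,\ldots,n$. Set $v_i=\overline f(x_i)$ for $i=0,\ldots,n$.
\item For $j=0,\ldots,J-1$, first set $\beta=[v_1-v_0\ \cdots\ v_n-v_0]^\top/R$. Then, for $i=0,\ldots,n$, find $u\in U_N$ and $m\in\Mid$ that minimize $|v_i+\beta^\top u-m|$, and update
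\[
v_i\leftarrow v_i+\frac\omega8\left(\frac34\right)^j\operatorname{sign}\left(\overline f(x_i+u)-m\right).
\]
\item Recompute $\beta$ from the final $v_i$. Return $\beta$ and $\widehat f(y)=v_0+\beta^\top(y-x_0)$.
\end{enumerate}
\end{algo}

The algorithm makes $(n+1)(J+1)$ evaluations, all at points of $G$. The point $y$ itself need not be representable.

\begin{theorem}[Error of the refined values]\label{thm:refine}
Suppose that, on $B_{10nNh}(y)$, we have $f\in\mathcal C^{1+}$ with constant $\nu$ and $\overline f$ is an $(h,\omega,\sigma)$-rounding of $f$. Let $g=\nabla f(y)$ and
\[
\eta_{N,J}(g)=3\left(\gamma_N(g)+\sigma+50\nu(nNh)^2\right)+\left(\frac34\right)^J\omega.
\]
Then the output of Algorithm~\ref{alg} satisfies
\[
|\widehat f(y)-f(y)|\le\eta_{N,J}(g)\qquad\text{and}\qquad\|\beta-g\|\le\frac{\eta_{N,J}(g)}{4\sqrt n\,Nh}.
\]
\end{theorem}

\begin{proof}
Let $\ell(x)=f(y)+g^\top(x-y)$, $T=50\nu(nNh)^2$, and $\mu=\gamma_N(g)+\sigma+T$. Every evaluation point is within $R+\sqrt n(N+\frac12)h\le10nNh$ of $y$. By \eqref{eq:taylor}, $|f-\ell|\le T$ at all of these points.

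Let $\xi_i=\ell(x_i)-v_i$, and let $E_j$ be the value of $\max_i|\xi_i|$ after $j$ rounds. With $\tau_j=(3/4)^j\omega/2$, we show by induction that
\begin{equation}\label{eq:ind}
E_j\le\tau_j+2\mu.
\end{equation}
For $j=0$, this follows from $E_0\le\omega/2+\sigma+T$.

Suppose that \eqref{eq:ind} holds for some $j<J$. At the start of round $j$, we have $g_i-\beta_i=(\xi_i-\xi_0)/R$ for each $i\ge1$. Hence
\begin{equation}\label{eq:beta}
\|g-\beta\|_\infty\le\frac{2E_j}R\qquad\text{and}\qquad Nh\|g-\beta\|_1\le\frac{E_j}4.
\end{equation}
Fix $i$. By \eqref{eq:lip} and \eqref{eq:beta}, the selected $u$ and $m$ satisfy
\[
|v_i+\beta^\top u-m|\le\gamma_N(\beta)\le\gamma_N(g)+E_j/4.
\]
Substituting this into the identity
\[
f(x_i+u)-m-\xi_i=(f-\ell)(x_i+u)+(g-\beta)^\top u+(v_i+\beta^\top u-m),
\]
we obtain
\begin{equation}\label{eq:test}
|f(x_i+u)-m-\xi_i|\le T+\gamma_N(g)+E_j/2.
\end{equation}

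Since $\overline f(x_i+u)\in\omega\Z$ and $m\in\Mid$, these two numbers differ by at least $\omega/2$. If $\overline f(x_i+u)\ge m+\omega/2$, then $f(x_i+u)\ge m-\sigma$, and \eqref{eq:test} gives
\[
-\mu-E_j/2\le\xi_i\le E_j.
\]
In this case the update replaces $\xi_i$ by $\xi_i-\tau_j/4$. The case $\overline f(x_i+u)\le m-\omega/2$ is symmetric. Therefore,
\[
E_{j+1}\le\max\left\{E_j-\frac{\tau_j}4,\ \mu+\frac{E_j}2+\frac{\tau_j}4\right\}\le\frac34\tau_j+2\mu,
\]
which completes the induction.

The final $\beta$ satisfies \eqref{eq:beta} with $j=J$. Thus $\|g-\beta\|\le E_J/(4\sqrt n\,Nh)$ and
\[
|f(y)-\widehat f(y)|=|\xi_0+(g-\beta)^\top(y-x_0)|\le E_J+\frac h2\|g-\beta\|_1\le\frac98E_J.
\]
Both claims follow, because \eqref{eq:ind} gives $\frac98E_J\le\eta_{N,J}(g)$.
\end{proof}

\begin{remark}\label{rem:cost}
The numbers $v_i/\omega$ are dyadic rationals with $\mathcal O(J)$ fractional bits, and we carry out Algorithm~\ref{alg} in exact rational arithmetic. No evaluation of $f$ in higher precision is involved. The search for $u$ and $m$ uses no evaluations. It is a mixed-integer linear program with $n+1$ integer variables, and so is solvable in polynomial time for fixed $n$ \cite{Lenstra}. When $n$ is large and $y\in G$, one may apply the algorithm to $f$ as a function of only $n'<n$ coordinates. The bounds on $\widehat f(y)$ then hold with $n'$ in place of $n$ and with the corresponding coordinates of $g$.
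\end{remark}

\subsection{Floating point errors in the pseudo-inverse and the function values}\label{sub:both}

We can now state the main theorem.

\begin{theorem}[Floating point error of simplex derivatives]\label{thm:main}
Suppose that $A$ has full rank, that $\cinv$ is mixed forward-backward stable with constant $C$, and that $t=C\kappa(A)\eps<1$. Let $\widehat\fv\in\R^{q+1}$ satisfy $\|\widehat\fv-\fv(\Y)\|_\infty\le\eta$, and let $\cgrad=\cinv B\widehat\fv$. Then, with $\mathcal E$ as in Lemma~\ref{lem:inv},
\begin{equation}\label{eq:main}
\left\|\nabla_Xf(\Y)-\cgrad\right\|\le\mathcal E(B\fv(\Y))+\Lambda\sqrt{q+1}\,\|A^\dagger\|\|B\|\,\eta.
\end{equation}
The following values of $\eta$ are valid.
\begin{enumerate}
\item[(a)] If the entries of $\widehat\fv$ have relative errors of at most $\eps$, then we may take $\eta=f_M\eps$.
\item[(b)] If the entries of $\widehat\fv$ are computed by Algorithm~\ref{alg} and the assumptions of Theorem~\ref{thm:refine} hold at each $y_i$, then we may take $\eta=\max_i\eta_{N,J}(\nabla f(y_i))$.
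\item[(c)] In the setting of \textup{(b)}, suppose that $\nu n^2h^2\le\omega$. Suppose also that $f$ or $\Y$ is random, and that each $h\nabla f(y_i)/\omega$, reduced modulo $\Z^n$, has a density bounded by $D$. For $\delta\in(0,1)$, set
\[
W=\frac{D(q+1)\omega}\delta,\qquad\eta_0=(\nu n^2h^2)^{\frac n{n+2}}\,W^{\frac2{n+2}},\qquad N=\left\lceil\left(\frac W{\nu n^2h^2}\right)^{\frac1{n+2}}\right\rceil,
\]
and let $J\ge0$ be the least integer with $(3/4)^J\omega\le\eta_0$. Then, with probability at least $1-\delta$, we may take $\eta=607\eta_0+3\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\[
\nabla_Xf(\Y)-\cgrad=\left((A^\top)^\dagger-\cinv\right)B\fv(\Y)+\cinv B\left(\fv(\Y)-\widehat\fv\right).
\]
Lemma~\ref{lem:inv} bounds both terms and gives \eqref{eq:main}. Part (a) is immediate, and part (b) is Theorem~\ref{thm:refine}.

For (c), apply Lemma~\ref{lem:gap}(ii) with $\delta/(D(q+1))$ in place of $\delta$, and take a union bound over the sample points. With probability at least $1-\delta$,
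\[
\gamma_N(\nabla f(y_i))\le2W/N^n\le2\eta_0\qquad\text{for all }i.
\]
Since $D\ge1$, we have $W\ge\omega\ge\nu n^2h^2$. Hence the ceiling in the definition of $N$ at most doubles its argument, and
\begin{equation}\label{eq:N}
\eta_0\le\nu(nNh)^2\le4\eta_0.
\end{equation}
It follows that $\eta_{N,J}(\nabla f(y_i))\le3(2\eta_0+\sigma+200\eta_0)+\eta_0=607\eta_0+3\sigma$.
\end{proof}

\begin{remark}
Part (a) implies \eqref{eq:CHW}. Indeed, if $A$ has full column rank, then $r=0$ in Lemma~\ref{lem:inv}. Inserting $\|x\|\le\|A^\dagger\|\|b\|$ and $\|b\|\le\sqrt{q+1}\,\|B\|f_M$ into \eqref{eq:main} gives exactly the right side of \eqref{eq:CHW}.
\end{remark}

\begin{remark}\label{rem:prod}
Like \eqref{eq:CHW}, Theorem~\ref{thm:main} treats the two matrix-vector products as exact. If $B\one=0$, we can first subtract one entry of $\widehat\fv$ from all of its entries, round the resulting vector $w$, and multiply in working precision. By the standard bounds \cite[Section 3.5]{Higham}, this adds an error $\mathcal O(\eps)\Lambda\|A^\dagger\|\|B\|\|w\|$, with a constant depending only on the dimensions. Since $\|w\|=\mathcal O(\Delta+\eta)$, none of the orders below is affected.
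\end{remark}

\section{Examples}\label{sec:ex}

We first specialize \eqref{eq:main} to the three standard simplex derivatives. We then give three situations in which $\eta$ has smaller order than $\eps$.

\begin{example}[GSG, GCSG, and GACSG]\label{ex:std}
Suppose that $B\one=0$, $t\le1/2$, and $\|\nabla f\|\le g_M$ on $B_\Delta(y_0)$. Then
\[
\|B\fv(\Y)\|=\|B(\fv(\Y)-f(y_0)\one)\|\le\sqrt{q+1}\,\|B\|g_M\Delta.
\]
Also, $\Lambda\le4$, and $\|r\|\le\|b\|$ gives $\mathcal E(b)\le11C\kappa(A)\eps\|A^\dagger\|\|b\|$. With the scale-invariant constant $\Gamma=\sqrt{q+1}\,\Delta\|A^\dagger\|\|B\|$, we obtain
\begin{equation}\label{eq:std}
\left\|\nabla_Xf(\Y)-\cgrad\right\|\le\Gamma\left(11C\kappa(A)g_M\eps+\frac{4\eta}\Delta\right).
\end{equation}
For the GSG, $\Gamma=(p+1)\|\widehat L^\dagger\|$, and for the GCSG, $\Gamma=\frac12\sqrt{4p+2}\,\|\widehat L^\dagger\|$. In comparison, the right side of \eqref{eq:CHW} is at least $\sqrt2\,\Gamma C\kappa(A)f_M\eps/\Delta$. In \eqref{eq:std}, the error due to the pseudo-inverse stays bounded as $\Delta\to0$, even without refinement.
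\end{example}

In the asymptotic statements that follow, $\eps\to0$, and $f$ is $\mathcal C^{1+}$ and correctly rounded as in \eqref{eq:ieee} on a fixed neighbourhood of the sample points. The implied constants may depend on $f$, $n$, $q$, $C$, $D$, $\delta$, $h/\eps$, $\omega/\eps$, and the shape of the sample set, but not on $\eps$ or $\Delta$.

\begin{example}[A random gradient]\label{ex:tilt}
Add to $f$ a linear term $c^\top(x-y_0)$, where $c$ is uniform on $[0,\omega/h]^n$. Then Theorem~\ref{thm:main}(c) applies with $D=1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:generic}
\eta=\mathcal O\left((\eps)^{2-\frac2{n+2}}\right),\qquad\text{using }J=\mathcal O(\log(1/\eps)).
\end{equation}
\end{example}

\begin{example}[A fixed function at a random point]
Let $f\in\mathcal C^2$ have a nonsingular Hessian at $x^*$. Let $y_0$ be uniform on a sufficiently small fixed ball about $x^*$, and let the offsets $y_i-y_0$ be small and deterministic. Since $\nabla f$ is a diffeomorphism near $x^*$, each $\nabla f(y_i)$ has a bounded density with bounded support. The ratio $\omega/h$ does not depend on $\eps$, so neither does $D$. Hence \eqref{eq:generic} holds with probability at least $1-\delta$. Moving $y_0$ to the nearest point of $G$ changes each gap by at most $\nu nNh^2/2\le2\eta_0$, by \eqref{eq:lip} and \eqref{eq:N}. Thus \eqref{eq:generic} also holds for a random representable $y_0$.
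\end{example}

\begin{example}[A fixed function at a fixed point]\label{ex:fixed}
Consider the GCSG with $d_i=\Delta\widehat d_i$, where the $\widehat d_i$ are fixed. Suppose that $f\in\mathcal C^{2+}$ near $y_0$ and $\nabla^2f(y_0)\widehat d_i\ne0$ for all $i$. We assume nothing about $\nabla f(y_0)$, which may be zero. Let $\Delta$ be uniform on $[\Delta_0,2\Delta_0]$, where $\Delta_0=(\eps)^{2/5}$.

For each of the $2p$ points $y=y_0\pm\Delta\widehat d_i$, choose $l$ with $e_l^\top\nabla^2f(y_0)\widehat d_i\ne0$. For small $\eps$, the map $\Delta\mapsto h\,\partial_lf(y)/\omega$ is monotone, and the absolute value of its derivative lies between constants $0<c_1\le c_2$. Its range lies in an interval of length $w=c_2\Delta_0$. Take $N=\lceil12p/(\delta c_1\Delta_0)\rceil$, so that $w\ge1/N$. The value of this map falls in the set $Z$ of Lemma~\ref{lem:gap}(iii) with probability at most $6/(Nc_1\Delta_0)\le\delta/(2p)$.

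Therefore, with probability at least $1-\delta$, all $2p$ gaps are $\mathcal O(\eps\Delta_0^{1/2})=\mathcal O((\eps)^{6/5})$. Moreover, $(Nh)^2=\mathcal O((\eps)^{6/5})$. The GCSG does not use the value at $y_0$, so we may regard that entry of $\widehat\fv$ as exact. By Theorem~\ref{thm:refine}, $J=\mathcal O(\log(1/\eps))$ rounds give $\eta=\mathcal O((\eps)^{6/5})$.
\end{example}

\section{Total error, minimal choice of $\Delta$, and optimality}\label{sec:delta}

We now add the approximation error to the floating point error and balance the two, as in \cite[Section 5]{CHW}.

\begin{theorem}[Total error and minimal choice of $\Delta$]\label{thm:delta}
Suppose that \eqref{eq:ae} and \eqref{eq:std} hold. Then
\begin{equation}\label{eq:total}
\left\|P\nabla f(y_0)-\cgrad\right\|\le\kappa^{\rm ae}\Delta^s+\frac{4\Gamma\eta}\Delta+11\Gamma C\kappa(A)g_M\eps.
\end{equation}
With the other quantities fixed, the right side is minimized at
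\[
\Delta^{\min}=\left(\frac{4\Gamma\eta}{s\,\kappa^{\rm ae}}\right)^{1/(s+1)}.
\]
For correctly rounded $f$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:main}\textup{(c)}, the GSG with $\Delta$ of order $(\eps)^{(n+1)/(n+2)}$ has total error $\mathcal O((\eps)^{(n+1)/(n+2)})$.
\item[(ii)] In the same setting, let $f\in\mathcal C^{2+}$. For $n\ge2$, the GCSG with $\Delta$ of order $(\eps)^{1/2}$ has total error $\mathcal O(\eps)$. For $n=1$ and $\Delta$ of order $(\eps)^{4/9}$, its total error is $\mathcal O((\eps)^{8/9})$. The same holds for the GACSG if $\Theta=\mathcal O(\Delta)$ and $k_i$, $\Gamma$, and $\kappa(A)$ are bounded.
\item[(iii)] In the setting of Example~\ref{ex:fixed}, the GCSG has total error $\mathcal O((\eps)^{4/5})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The triangle inequality gives \eqref{eq:total}. Its right side is convex in $\Delta>0$, and its derivative vanishes at $\Delta^{\min}$. Parts (i) and (ii) follow by inserting \eqref{eq:generic}, with $s=1$ and $s=2$, respectively. In (ii), we use that $\eta=\mathcal O((\eps)^{3/2})$ for $n\ge2$ and $\eta=\mathcal O((\eps)^{4/3})$ for $n=1$. In (iii), both $\Delta^2$ and $\eta/\Delta$ are $\mathcal O((\eps)^{4/5})$.
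\end{proof}

\begin{example}
For the GSG with unrefined values, we get
\[
\Delta^{\min}=\left(\frac{8(p+1)f_M\eps}{\nu\sqrt p}\right)^{1/2}.
\]
Unlike the choice in \cite[Section 5]{CHW}, this depends on neither $C$ nor $\kappa(L)$.
\end{example}

\begin{example}
Let $n\ge2$, $y_0\in G$, and $d_i=\Delta e_i$ for $i=1,\ldots,n$, where $\Delta\in h\Z$ has order $(\eps)^{1/2}$. Part (ii) only needs $\eta=\mathcal O((\eps)^{3/2})$. By Remark~\ref{rem:cost}, it suffices to refine in the first two coordinates, whose marginal density is also bounded by $D$. Central differences then reach accuracy $\mathcal O(\eps)$ with $6n(J+1)$ evaluations. Each search has only three integer variables, whatever the value of $n$.
\end{example}

\subsection{Lower bounds}

It remains to ask whether any other use of the rounded values can do better for $f\in\mathcal C^{1+}$. Throughout this subsection, we assume that $\nu h^2\le\omega/2$. For $g\in\R^n$, define
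\[
\eta^*=\eta^*(g)=\min_{N\ge0}\ \max\left\{\gamma_N(g)+\sigma,\ \nu h^2N^2\right\}\qquad\text{and}\qquad\rho=\sqrt{\eta^*/\nu}.
\]
The next theorem shows that $\eta^*$ is the attainable accuracy for a function value, and $\sqrt{\nu\eta^*}$ for the gradient.

\begin{theorem}[Optimal accuracy]\label{thm:lower}
Let $g\in\R^n$ and $y\in G$.
\begin{enumerate}
\item[(i)] If $N=\lceil\rho/h\rceil$ and $(3/4)^J\omega\le\eta^*$, then the two bounds of Theorem~\ref{thm:refine} are at most $604n^2\eta^*$ and $151n^{3/2}\sqrt{\nu\eta^*}$, respectively.
\item[(ii)] There are an affine function $\ell$ with gradient $g$ and a single $\overline f:G\to\omega\Z$ that is an $(h,\omega,\sigma)$-rounding of all of the following:
\begin{itemize}
\item two functions $f_\pm$ with $f_\pm(y)=\ell(y)\pm\eta^*/8$ and $\nabla f_\pm(y)=g$;
\item for every $c\in B_1(0)$, a function $f_c$ with $\nabla f_c(y)=g+\frac1{12}\sqrt{\nu\eta^*}\,c$.
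\end{itemize}
These functions are $\mathcal C^{1+}$ on $\R^n$ with constant $\nu$, and equal $\ell$ where $\|x-y\|\ge\rho$.
\item[(iii)] We have $\eta^*\ge\frac19(\nu h^2)^{n/(n+2)}\omega^{2/(n+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\gamma_0(g)=\omega/2\ge\nu h^2$, we have $\eta^*\ge\nu h^2$. Hence $\rho\le Nh\le2\rho$. A minimizer $N^*$ in the definition of $\eta^*$ satisfies $N^*h\le\rho$, so $\gamma_N(g)+\sigma\le\gamma_{N^*}(g)+\sigma\le\eta^*$. Thus
\[
\eta_{N,J}(g)\le3(\eta^*+200n^2\eta^*)+\eta^*\le604n^2\eta^*.
\]
Dividing by $4\sqrt n\,Nh\ge4\sqrt n\,\rho$ gives the second bound.

(ii) Now let $N$ be the largest integer with $Nh<\rho$. Then $\nu h^2N^2<\eta^*$, and so $\gamma_N(g)+\sigma\ge\eta^*$. Let $a$ attain the maximum in the definition of $\gamma_N(g)$. Set $\ell(x)=a+g^\top(x-y)$, and let $\overline f(x)$ be a multiple of $\omega$ nearest to $\ell(x)$. Every $x\in G$ with $\|x-y\|<\rho$ lies in $y+U_N$, and therefore satisfies
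\[
|\overline f(x)-\ell(x)|=\frac\omega2-\dist(\ell(x),\Mid)\le\frac\omega2-\gamma_N(g).
\]
It follows that $\overline f$ is an $(h,\omega,\sigma)$-rounding of $\ell+\phi$ whenever $|\phi|\le\eta^*$ and $\phi$ vanishes for $\|x-y\|\ge\rho$.

Let $\psi(x)=\max\{0,1-\|x\|^2\}^2$ and $\chi_c(x)=(c^\top x)\psi(x)$. Both functions are $\mathcal C^1$ on $\R^n$ and bounded by $1$ in absolute value. In the open unit ball,
\[
\nabla\psi(x)=-4(1-\|x\|^2)x\qquad\text{and}\qquad\nabla^2\psi(x)=-4(1-\|x\|^2)I+8xx^\top.
\]
Hence $\|\nabla\psi\|\le2$, $\|\nabla^2\psi\|\le8$, and $\|\nabla^2\chi_c\|\le2\|\nabla\psi\|+\|\nabla^2\psi\|\le12$ there. Moreover, $\psi(0)=1$, $\nabla\psi(0)=0$, and $\nabla\chi_c(0)=c$. Since $\nu\rho^2=\eta^*$, the functions
\begin{equation}\label{eq:bumps}
f_\pm(x)=\ell(x)\pm\frac{\nu\rho^2}8\psi\left(\frac{x-y}\rho\right),\qquad f_c(x)=\ell(x)+\frac{\nu\rho^2}{12}\chi_c\left(\frac{x-y}\rho\right)
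\end{equation}
have all of the stated properties.

(iii) The term $N=0$ in the definition of $\eta^*$ is at least $\omega/2$, which exceeds the claimed bound because $\nu h^2\le\omega$. For $N\ge1$, Lemma~\ref{lem:gap}(i) gives $\gamma_N(g)\ge\omega/(2\cdot3^nN^n)$. A maximum of two numbers is at least any weighted geometric mean of them, so
\[
\max\{\gamma_N(g),\nu h^2N^2\}\ge\left(\frac\omega{2\cdot3^nN^n}\right)^{\frac2{n+2}}(\nu h^2N^2)^{\frac n{n+2}}\ge\frac19\,\omega^{\frac2{n+2}}(\nu h^2)^{\frac n{n+2}}.\qedhere
\]
\end{proof}

\begin{remark}
No procedure can distinguish the functions in part (ii), even if it evaluates $\overline f$ on all of $G$. This has three consequences.

First, the second term of \eqref{eq:main} is sharp. Suppose that $B$ has full row rank and that the points of $\Y\subseteq G$ are at least $\rho$ apart. Since $(A^\top)^\dagger=(A^\top)^\dagger BB^\dagger$, some column of $(A^\top)^\dagger B$ has norm at least $\|A^\dagger\|/(\sqrt{q+1}\,\|B^\dagger\|)$. Take $y$ to be the corresponding sample point. Both $f_\pm$ have gradient $g$ at every point of $\Y$, and on one of them any approximation of $\nabla_Xf(\Y)$ has error at least
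\[
\frac{\|A^\dagger\|\,\eta^*(g)}{8\sqrt{q+1}\,\|B^\dagger\|}.
\]
By part (i), this matches the second term of \eqref{eq:main} up to a factor depending only on $n$, $q$, $\kappa(B)$, and $\Lambda$.

Second, by parts (ii) and (iii), every $g$ is the centre of a ball of indistinguishable gradients whose radius has order at least $(\eps)^{(n+1)/(n+2)}$. Hence the exponent in Theorem~\ref{thm:delta}(i) is optimal.

Third, $\eta^*(g)\ge\sigma$ always, and $\eta^*(g)\ge\omega/2$ when $hg/\omega\in\Z^n$. Thus, for $f\in\mathcal C^{1+}$, improving on the order $(\eps)^{1/2}$ requires both a small $\sigma$ and the exclusion of some gradients.
\end{remark}

We end by showing that the extra evaluations are also necessary.

\begin{theorem}[Number of evaluations]\label{thm:count}
Let $\ell$ be affine, let $f_c$ be given by \eqref{eq:bumps} with $\rho$ replaced by $\sqrt{\omega/\nu}$, and let $c$ be uniform on $B_1(0)$. Suppose that a procedure makes at most $Q$ evaluations of $f_c$, each rounded to a nearest multiple of $\omega$. If it approximates $\nabla f_c(y)$ within $\zeta$ with probability at least $1/2$, then
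\[
Q\ge n\log_2\frac{\sqrt{\nu\omega}}{12\zeta}-1.
\]
The procedure may be adaptive and randomized.
\end{theorem}

\begin{proof}
By conditioning on its random choices, we may assume that the procedure is deterministic. Since $|f_c-\ell|\le\omega/12$, an evaluation at a given point has at most two possible results as $c$ varies. Hence there are at most $2^Q$ possible outputs. The gradient $\nabla f_c(y)$ is uniform on a ball of radius $\sqrt{\nu\omega}/12$, so it lies within $\zeta$ of a given output with probability at most $(12\zeta/\sqrt{\nu\omega})^n$. Therefore, $2^Q(12\zeta/\sqrt{\nu\omega})^n\ge1/2$.
\end{proof}

If $\nabla\ell$ is drawn as in Example~\ref{ex:tilt}, then these functions satisfy the density hypothesis of Theorem~\ref{thm:main}(c) with $D=1$. On them, accuracy $\mathcal O((\eps)^{(n+1)/(n+2)})$ requires order $n\log(1/\eps)$ evaluations as $\eps\to0$. A single run of Algorithm~\ref{alg} attains this count. Indeed, with the parameters of Theorem~\ref{thm:main}(c) for $q=0$ and $\sigma=0$, Theorem~\ref{thm:refine} and \eqref{eq:N} give $\|\beta-\nabla f(y)\|\le152\sqrt{n\nu\eta_0}$ with probability at least $1-\delta$, after $(n+1)(J+1)$ evaluations.

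\section{Conclusion}\label{sec:concl}

We improved both parts of the floating point error bound of Chen, Hare, and Wiebe. For the GSG, GCSG, and GACSG on any sample set of full rank, the error due to the pseudo-inverse does not grow as the sample set shrinks. The error due to correctly rounded function values can be pushed below the rounding level, by an amount determined by the gap of the gradient. For most gradients, the GSG then has accuracy of order $(\eps)^{(n+1)/(n+2)}$, which is optimal for $f\in\mathcal C^{1+}$, and for $n\ge2$ the GCSG has accuracy of order $\eps$.

The improved orders require the final rounding to dominate the other evaluation errors, and we have not optimized the numerical constants. We do not claim that the exponents $8/9$ and $4/5$ in Theorem~\ref{thm:delta} are optimal. A version of Algorithm~\ref{alg} based on quadratic models may improve them, and is a natural subject for further work.

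\end{document}
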